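# A graph-theoretic view to the robust recoverable base problem of matroids under structural uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust recoverable matroid base problem of Ito et al., one base must be within $k$ exchanges of a base of each scenario, so the possible transitions form a star. We replace the star by an arbitrary graph $H$ on $s$ scenarios and classify the resulting problems. For matroids given by independence oracles, the problem is fixed-parameter tractable with respect to $s$ if every component of $H$ is a star or a four-vertex path. Every other $H$ requires exponentially many queries. With respect to $s$ and $k$, it is fixed-parameter tractable if every component has at most one cycle. Every other $H$ requires exponentially many queries for some constant $k$. For fixed $H$ and matroids represented over the rationals or a finite field, it is solvable in randomized polynomial time if every component is a triangle or a tree of diameter at most three. For every other $H$ it is NP-hard, even for graphic matroids.

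**Keywords:** Robust recoverable optimization, Fixed-parameter tractability, Matroid, Oracle complexity

## 1. Introduction

Robust recoverable optimization [13] looks for solutions that can be repaired cheaply when circumstances change. Consider a communication network that is operated on a spanning tree. Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [9] studied the case where each of finitely many *scenarios* specifies the links that survive. They ask for an initial tree that can be adapted to any scenario by exchanging at most $k$ links.

In that model, the network changes once. However, one failure may be followed by another, links may be restored, and maintenance may run periodically. We can describe such situations by a graph $H$ whose vertices are the scenarios and whose edges are the possible transitions. We then want one spanning tree for each scenario, such that every transition needs at most $k$ exchanges. A path describes a planned sequence of stages, a cycle describes a periodic plan, and a complete graph allows any transition.

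For a simple graph $H$ with vertex set $V$, we thus study the following problem, abbreviated as $\mathrm{RRB}(H)$. Throughout, $s=|V|$ and $n=|E|$.

> **Robust Recoverable Matroid Base Problem on $H$**
>
> **Input:** A matroid $\mathbf M$ of rank $r$ on a set $E$, a set $E_v\subseteq E$ of rank $r$ for each $v\in V$, and a positive integer $k$.
>
> **Output:** Bases $B_v\subseteq E_v$ $(v\in V)$ with $|B_u\triangle B_v|\le 2k$ for every edge $uv$ of $H$, or "no" if there are none.

The problem of [9] is the case where $H$ is a star whose center $c$ has $E_c=E$. Ito et al. proved that it is fixed-parameter tractable (FPT), first with respect to $s$ and $k$, and then with respect to $s$ alone. For which graphs do these two theorems remain true?

We answer this question for every graph. A *star* is a tree of diameter at most two, a *double star* is a tree of diameter three, and $P_j$ is the path on $j$ vertices. A *pseudoforest* is a graph with at most one cycle in each component. Our results are as follows.

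1. For matroids given by independence oracles, the problem is FPT with respect to $s$ and $k$ on pseudoforests (Theorem 10). For every other $H$, it needs $2^{\Omega(n)}$ queries for some fixed $k<s$ (Theorem 8).
2. For matroids given by independence oracles, the problem is FPT with respect to $s$ if every component of $H$ is a star or $P_4$ (Theorem 14). For every other $H$, it needs $2^{\Omega(n)}$ queries when $k$ is part of the input (Theorem 6).
3. Let $H$ be fixed and $k$ be part of the input. If every component of $H$ is a star, a double star or a triangle, the problem is solvable in randomized polynomial time for matroids represented over the rationals or a finite field (Theorem 16). For every other $H$, it is NP-hard for graphic matroids (Theorem 3).

The query lower bounds are unconditional and apply to randomized algorithms. As an example, four consecutive stages can be planned in polynomial time in every matroid, while five are NP-hard for spanning trees. Table 1 shows the full classification.

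**Table 1.** Results for connected $H$. The first row is due to [9].

| $H$ | General matroids, parameters $s,k$ | General matroids, parameter $s$ | Linear matroids, $H$ fixed |
|---|---|---|---|
| Star | FPT | FPT | Poly |
| $P_4$ | FPT | Poly | Poly |
| Triangle, or other double star | FPT | $2^{\Omega(n)}$ queries | Randomized poly |
| Other graph with at most one cycle | FPT | $2^{\Omega(n)}$ queries | NP-hard |
| Graph with at least two cycles | $2^{\Omega(n)}$ queries | $2^{\Omega(n)}$ queries | NP-hard |

### Related work

Eisenbrand, Rohwedder and Węgrzycki [5] gave FPT algorithms for finding a base that satisfies a few linear equations with small coefficients. This covers stars, where only the central base has to be chosen. It does not cover constraints between unknown bases.

Lendl, Peis and Timmermans [12] solved the problem of finding two minimum-cost bases whose intersection has a prescribed size. Iwamasa and Takazawa [10] extended this to valuated matroids. With three different matroids, a lower bound on the size of the intersection of all three bases makes the problem NP-hard [12]. This does not imply our hardness results. Our scenarios are restrictions of a single matroid, so the largest possible intersection of all the bases simply has size $\mathrm{rk}(\bigcap_v E_v)$.

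Gupta, Talwar and Wieder [6] gave approximation algorithms for maintaining a base over a sequence of stages at minimum total cost, where the number of stages is part of the input. Bounds on each individual change have been studied in other multistage problems, such as committee election [1]. We know of no earlier classification by the transition graph.

Several of our tools are borrowed. Hiding one set in a paving matroid goes back to Lovász [15] and Jensen and Korte [11]. This method also gives oracle lower bounds for exact matroid intersection and for the intersection of three matroids [3,7]. Theorem 6 embeds instances of these kinds into restrictions of one matroid. The marking procedure in Section 4 is that of Huang and Ward [8], and Section 6 uses the algebraic method of [2,14].

## 2. Preliminaries

We use standard matroid terminology [17]. Rank and closure in $\mathbf M$ are denoted by $\mathrm{rk}$ and $\mathrm{cl}$, and $[m]=\{1,\dots,m\}$. We write $X+e$ and $X-e$ for adding and removing an element. The *nullity* of $X$ is $|X|-\mathrm{rk}(X)$. The *union* of matroids on a common ground set is the matroid whose independent sets are unions of one independent set from each. A common base of two matroids, and the rank of a set in a union, can be computed in polynomial time from independence oracles [4,17].

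The components of $H$ can be solved separately. For bases, the condition $|B_u\triangle B_v|\le2k$ is equivalent to $|B_u\cap B_v|\ge r-k$. In particular, the problem is trivial if $r\le k$. Leaves of $H$ can be eliminated by the following lemma.

**Lemma 1** (Ito et al. [9, Lemma 1]). *Let $B$ be a base and let $\mathrm{rk}(E_v)=r$. Some base $B_v\subseteq E_v$ satisfies $|B\triangle B_v|\le2k$ if and only if $|B\cap E_v|\ge r-k$.* □

For reductions, a more flexible problem is convenient. In the *demand problem* on a graph $H'$, we are given a matroid of rank $r$, an arbitrary subset $S_v$ of its ground set for each vertex $v$, and an integer $0\le t_{uv}\le r$ for each edge $uv$. We seek independent sets $I_v\subseteq S_v$ with $|I_u\cap I_v|\ge t_{uv}$ for every edge.

**Lemma 2.** *If $H'$ is a subgraph of a fixed graph $H$, then the demand problem on $H'$ reduces in polynomial time to $\mathrm{RRB}(H)$. The reduction works with independence oracles, preserves graphic matroids, and enlarges the ground set by a constant factor.*

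**Proof.** Set $S_v=\emptyset$ and $t_{uv}=0$ for the vertices and edges outside $H'$. Find a base $A$. For each $v$, add a new parallel copy of every element of $A$, and let $E_v$ consist of $S_v$ and these copies. Then $E_v$ is spanning, and $E_u\cap E_v=S_u\cap S_v$ for $u\ne v$. Thus the demands can be met by independent subsets of the sets $S_v$ if and only if they can be met by bases in the sets $E_v$.

Next, we take the direct sum with several uniform matroids of rank one. Each $E_v$ receives exactly one element of each new summand, which $B_v$ must then contain. For every edge $uv$, add $r-t_{uv}$ summands in which $u$ and $v$ share an element and every other vertex has its own element. Add one more summand in which all vertices have their own elements.

Let $k\ge1$ be the number of new summands. The rank is now $r+k$, so an edge $uv$ requires $|B_u\cap B_v|\ge r$. The new summands contribute exactly $r-t_{uv}$ to this intersection, which leaves the original demand. □

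We call a problem *oracle-hard* if every algorithm that is correct with probability at least $2/3$ needs $2^{\Omega(n)}$ independence queries in the worst case, for infinitely many $n$. The hidden constant may depend on $H$.

## 3. Hardness

### 3.1. Graphic matroids

The *paw* is a triangle with one pendant edge.

**Theorem 3.** *If some component of $H$ is not a star, a double star or a triangle, then $\mathrm{RRB}(H)$ is NP-hard for graphic matroids.*

**Proof.** If that component is a tree or has a cycle of length at least five, it contains $P_5$. Otherwise it contains a four-cycle or a paw. By Lemma 2, it suffices to treat the demand problem on these three graphs.

We reduce from three-dimensional matching [18], stated as follows. Given three partitions $\Pi_1,\Pi_2,\Pi_3$ of a set $\Omega$, each into $q$ non-empty classes, decide whether some subset of $\Omega$ meets every class of every partition exactly once.

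Join a new vertex to every member of $\Omega$. Call these edges *spokes*, and let $U$ be their set. For each $i$, add a forest on $\Omega$ whose components are the classes of $\Pi_i$. Let $F$ be the edge set of the first forest. Subdivide each edge of the second forest once, putting one half into $X$ and the other into $X'$. In the same way, the third forest gives $Y$ and $Y'$.

In the graphic matroid of this graph, define
$$S_1=U\cup F\cup X,\qquad S_2=U\cup X\cup X'\cup Y',\qquad S_3=U\cup X'\cup Y\cup Y'.$$
On the path with vertices $0,1,2,3$, put the demands
$$t_{01}=|F|,\qquad t_{12}=|X|+q,\qquad t_{23}=|X'|+|Y'|+q.$$
Complete the instance as follows.

- For $P_5$, let $S_0=F$ and $S_4=Y$, and add the edge $34$ with demand $|Y|$.
- For the four-cycle, let $S_0=F\cup Y$, and add the edge $03$ with demand $|Y|$.
- For the paw, let $S_0=F$, add $Y$ to $S_1$, and add the edge $13$ with demand $|Y|+q$.

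Suppose that $T$ is the set of spokes of a three-dimensional matching. For $v=1,2,3$, let $I_v=T\cup(S_v\setminus U)$. This consists of the $v$th forest, one spoke into each of its components, and pendant edges, so it is independent. For the other vertices, let $I_v=S_v$, which is also a forest. All demands are met.

Conversely, consider a solution. Since $F\subseteq I_1$, the set $I_1$ has at most one spoke into each class of $\Pi_1$. As $S_1\cap S_2=U\cup X$, the demand $t_{12}$ gives $X\subseteq I_2$. It also shows that $T=I_1\cap I_2\cap U$ has exactly one spoke into each class of $\Pi_1$. In all three cases, the added edge forces $Y\subseteq I_3$. For the paw, this uses $|I_1\cap U|\le q$.

Let $K=I_2\cap I_3\subseteq U\cup X'\cup Y'$. The set $X\cup(K\setminus Y')\subseteq I_2$ is an independent subset of $U\cup X\cup X'$, whose rank is $|X|+|X'|+q$. Hence $|K\setminus Y'|\le|X'|+q$, and the demand $t_{23}$ gives $Y'\subseteq K$. Symmetrically, $X'\subseteq K$. The same demand gives $|K\cap U|\ge q$.

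Now $I_2\supseteq X\cup X'$ has at most one spoke into each class of $\Pi_2$. Therefore $I_2\cap U=T=K\cap U$. Finally, $I_3\supseteq Y\cup Y'\cup T$ shows that $T$ has at most one spoke into each class of $\Pi_3$. Since $|T|=q$, it gives a three-dimensional matching. □

### 3.2. General matroids

Our query lower bounds use the following standard observation.

**Lemma 4.** *Let $\mathcal C$ be a family of subsets of a ground set, and let each $\mathcal D\subseteq\mathcal C$ determine a matroid $\mathbf L(\mathcal D)$ on that ground set. Suppose that for each $C\in\mathcal C$, the rank functions of $\mathbf L(\mathcal C)$ and $\mathbf L(\mathcal C-C)$ differ only at $C$. Then deciding whether $\mathcal D\ne\mathcal C$ with success probability $2/3$ needs at least $|\mathcal C|/3$ rank queries.*

**Proof.** With the same random bits, the runs on $\mathbf L(\mathcal C)$ and $\mathbf L(\mathcal C-C)$ agree until $C$ is queried. Hence the run on $\mathbf L(\mathcal C)$ queries each $C\in\mathcal C$ with probability at least $1/3$. □

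The next lemma places the duals of several different matroids inside a single matroid.

**Lemma 5.** *Let $\mathbf N_1,\dots,\mathbf N_\ell$ be matroids on $E$, and let $\mathbf M$ be the dual of their union. Suppose that $D_i$ consists of loops of $\mathbf N_i$ and is a disjoint union of one base of each $\mathbf N_j$ with $j\ne i$. Then the bases of $\mathbf M$ contained in $S_i=E\setminus D_i$ are exactly the sets $S_i\setminus T_i$, where $T_i$ is a base of $\mathbf N_i$.*

**Proof.** For every base $T_i$ of $\mathbf N_i$, the set $D_i\cup T_i$ is a disjoint union of bases of all $\ell$ matroids. Thus the bases of the union are exactly the disjoint unions of this kind. If one of them contains $D_i$, it also contains a base $T_i$ of $\mathbf N_i$, which avoids $D_i$. By cardinality, it equals $D_i\cup T_i$. Now take complements. □

The *fork* is the double star with five vertices.

**Theorem 6.** *If some component of $H$ is neither a star nor $P_4$, then $\mathrm{RRB}(H)$ is oracle-hard.*

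**Proof.** Such a component contains a cycle, a fork or $P_5$. A cycle $1,2,\dots,\ell$ simulates a triangle in the demand problem: give the vertices $3,\dots,\ell$ the same set, and put demand $r$ on the edges between them. By Lemma 2, it suffices to treat the triangle, the fork and $P_5$.

Let $A=\{a_1,\dots,a_{2m}\}$, $A'=\{a'_1,\dots,a'_{2m}\}$ and $U=A\cup A'$. Letting $J$ range over the $m$-subsets of $[2m]$, define
$$\mathcal C_1=\bigl\{\{a_j,a'_j\mid j\in J\}\bigr\}_J,\qquad \mathcal C_2=\bigl\{\{a_j\mid j\in J\}\cup\{a'_j\mid j\notin J\}\bigr\}_J.$$
Within either family, distinct members have symmetric difference of size at least four. Hence each subfamily $\mathcal D$ defines a sparse paving matroid $\mathbf L(\mathcal D)$ on $U$. In it, members of $\mathcal D$ have rank $2m-1$, and every other set $S$ has rank $\min\{|S|,2m\}$. Both $A$ and $A'$ are bases, and Lemma 4 applies.

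In each case below, we use Lemma 5 to construct a matroid $\mathbf M$ with $O(m)$ elements. A query to $\mathbf M$ can be answered by polynomially many queries to $\mathbf L(\mathcal D)$. Since both families have $\binom{2m}{m}$ members, it suffices to show that the demands can be met exactly when $\mathcal D$ is a proper subfamily. Whenever $S_i=E\setminus D_i$, we may enlarge $I_i$ to a base and write $I_i=S_i\setminus T_i$ as in Lemma 5. Every $T_i$ will have size $2m$.

*The triangle.* Let $\mathcal D\subseteq\mathcal C_1$. The ground set is the disjoint union of $D_1,D_2,D_3$, each of which has two elements of every index $j\in[2m]$. The elements of $D_i$ are loops of $\mathbf N_i$. For $i=2,3$, a base of $\mathbf N_i$ consists of one element of each index from $E\setminus D_i$. To obtain $\mathbf N_1$ from $\mathbf L(\mathcal D)$, replace $a_j$ by the two elements of index $j$ in $D_2$, made parallel. Likewise replace $a'_j$ by the two elements of index $j$ in $D_3$. Each $D_i$ splits into two sets that are bases of both other matroids, so Lemma 5 applies. Put demand $3m$ on every edge.

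For $\{h,i,l\}=\{1,2,3\}$, the demand on $hi$ says that $|(T_h\cup T_i)\cap D_l|\le m$. Each $T_h$ has $2m$ elements and lies in $D_i\cup D_l$. So the demands hold exactly when, for every $l$, the sets $T_h\cap D_l$ and $T_i\cap D_l$ are equal and have size $m$. Let $J_l$ be their set of $m$ indices. The matroids $\mathbf N_2$ and $\mathbf N_3$ force $J_3=[2m]\setminus J_1=J_2$. Thus $T_1$ corresponds to a member of $\mathcal C_1\setminus\mathcal D$. Conversely, given such a member with index set $J$, choosing $J_2=J_3=J$ and $J_1=[2m]\setminus J$ gives a solution.

*The fork.* Let $\mathcal D\subseteq\mathcal C_2$ and $E=U\cup X\cup Y$, where $X=\{x_j\mid j\in[2m]\}$ and $Y=\{y_j\mid j\in[2m]\}$. Let $\mathbf N_1$ be $\mathbf L(\mathcal D)$ with each $x_j$ parallel to $a_j$ and with loops $D_1=Y$. Let $\mathbf N_2$ be the partition matroid with classes $\{a_j,a'_j,y_j\}$ of capacity one and with loops $D_2=X$. Define
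$$S_3=A\cup X,\quad S_4=A'\cup X,\quad S_5=Y,\qquad t_{13}=t_{14}=3m,\quad t_{12}=t_{25}=2m.$$

For a leaf, it is best to take the intersection of its set with the independent set of its neighbor. The edges $13$ and $14$ then say that $T_1$ has at most $m$ elements in each of $A\cup X$ and $A'\cup X$. Equivalently, $T_1$ has $m$ elements in $A$ and $m$ elements in $A'$. The edge $25$ says that $T_2\subseteq U$. Given these conditions, the edge $12$ says that $T_1=T_2$. Such a common set is precisely a member of $\mathcal C_2\setminus\mathcal D$.

*The path $0,1,2,3,4$.* Let $\mathcal D\subseteq\mathcal C_2$. The members of $\mathcal C_2\setminus\mathcal D$ are the common bases of three matroids on $U$. These are $\mathbf L(\mathcal D)$, the partition matroid with classes $\{a_j,a'_j\}$ of capacity one, and the partition matroid with classes $A,A'$ of capacity $m$.

Add a parallel copy $X$ of a base to the first matroid, two such copies $Y,Y'$ to the second, and one such copy $Z$ to the third. Make each new element a loop in the other two matroids. This gives $\mathbf N_1,\mathbf N_2,\mathbf N_3$, and Lemma 5 applies with
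$$D_1=Y'\cup Z,\qquad D_2=X\cup Z,\qquad D_3=X\cup Y.$$
Let $S_0=X$, $S_4=Z$, $t_{01}=t_{34}=2m$ and $t_{12}=t_{23}=4m$.

The outer edges say that $T_1,T_3\subseteq U$. The inner edges then say that $T_2\cap(U\cup Y)\subseteq T_1$ and $T_2\cap(U\cup Y')\subseteq T_3$. Since $T_2\subseteq U\cup Y\cup Y'$, these conditions are equivalent to $T_1=T_2=T_3\subseteq U$. □

### 3.3. General matroids and constant $k$

The preceding instances need large $k$. For constant $k$, we start from circuits through three prescribed elements, a topic studied by Seymour [19] for binary matroids.

We use the complete lift matroid of Zaslavsky [20]. A *theta* consists of three internally disjoint paths with the same two ends. Let $\mathcal D$ be a family of cycles of a graph $G$ such that no theta contains exactly two members of $\mathcal D$. Then there is a matroid $\mathbf L(\mathcal D)$ on $E(G)+z$ with the following rank function. The rank of $S$ is the graphic rank of $S-z$, increased by one if $z\in S$ or $S$ contains a cycle outside $\mathcal D$. Consequently, the circuits containing $z$ are the sets $C+z$ with $C$ a cycle outside $\mathcal D$. Our choice of Hamiltonian cycles for $\mathcal D$ follows an idea used by Nelson and van der Pol [16].

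**Lemma 7.** *Deciding whether a matroid with $4m+3$ elements has a circuit containing a given independent triple $\{x,y,z\}$ needs at least $2^m/3$ rank queries.*

**Proof.** Let $G$ have $m+1$ layers of two vertices, with all four edges between consecutive layers. Add an edge $x$ inside the first layer and an edge $y$ inside the last. Let $\mathcal C$ be the family of cycles containing $x$ and $y$. Such a cycle has two disjoint paths from the first layer to the last, each of which uses exactly one vertex per layer. Hence $|\mathcal C|=2^m$, and all members are Hamiltonian.

Two distinct Hamiltonian cycles of a simple graph together have at least $|V(G)|+2$ edges, so they do not lie in a theta. Thus $\mathbf L(\mathcal D)$ is defined for every $\mathcal D\subseteq\mathcal C$. The triple $\{x,y,z\}$ is independent, and it lies in a circuit exactly when $\mathcal D\ne\mathcal C$.

A proper superset of $C\in\mathcal C$ contains $z$ or a chord of $C$. A chord creates a non-Hamiltonian cycle, which is outside $\mathcal C$. So removing $C$ from $\mathcal C$ changes only the rank of $C$, and Lemma 4 applies. □

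**Theorem 8.** *If $H$ is not a pseudoforest, then $\mathrm{RRB}(H)$ is oracle-hard for some fixed $k<s$.*

**Proof.** Take a component with more edges than vertices, and repeatedly delete its leaves. We obtain a connected graph $H'$ with minimum degree at least two and with more edges than vertices. Let $W$ be its vertex set, let $q=|W|\ge4$, and set $k=q-1$.

Let $\mathbf L$ be an instance of Lemma 7, and let $U$ be its ground set without $x,y,z$. Obtain $\mathbf N$ from the dual of $\mathbf L$ by adding $q-3$ parallel copies of $x$. Name $x,y,z$ and these copies $p_v$ $(v\in W)$. Since $\{x,y,z\}$ is independent in $\mathbf L$, the set $U$ spans $\mathbf N$. Circuits are the complements of hyperplanes of the dual. Hence $\mathbf L$ has a circuit through $x,y,z$ if and only if
$$\text{there is } I\subseteq U \text{ such that } I+p_v \text{ is a base of } \mathbf N \text{ for all } v\in W. \tag{1}$$

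Obtain $\mathbf M$ by replacing each $p_v$ with a set $Q_v=\{g_{vw}\mid w\in W-v\}$ of elements in series. That is, $S$ is independent in $\mathbf M$ exactly when $(S\cap U)\cup\{p_v\mid Q_v\subseteq S\}$ is independent in $\mathbf N$. A query to $\mathbf M$ costs at most one rank query to $\mathbf L$, and $n=4m+q(q-1)$. Define
$$E_w=E\setminus\{g_{vw}\mid v\in W-w\}\qquad(w\in W),$$
and let $E_w=E$ for $w\notin W$. These sets are spanning because $U$ spans $\mathbf N$.

A base misses at most one element of each $Q_v$. Thus, for $w\in W$, a base $B_w\subseteq E_w$ meets $Q_v$ in $Q_v-g_{vw}$ for every $v\ne w$. There are two possibilities for $Q_w$.

- The base contains $Q_w$. Then $(B_w\cap U)+p_w$ is a base of $\mathbf N$, and we call $w$ *full*.
- The base misses one element $g_{wu}$. Then we say that $w$ *points to* $u$.

For distinct $u,w\in W$, each $Q_v$ with $v\ne u,w$ contributes two elements to $B_u\triangle B_w$. These contributions total $2k-2$. Hence an edge $uw$ is satisfied exactly when $Q_u$, $Q_w$ and $U$ together contribute at most two. The contribution of $Q_u$ is zero if $u$ points to $w$, one if $u$ is full, and two otherwise. The same holds with $u$ and $w$ interchanged.

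If (1) holds, take $B_w=I\cup(E_w\setminus U)$ for $w\in W$. Any two of these bases have symmetric difference of size $2k$. Assigning one of them to all vertices outside $W$ gives a solution.

Conversely, consider a solution, and let $Z\subseteq W$ be the set of vertices that are not full. On every edge of $H'$ meeting $Z$, one end points to the other, since otherwise the contribution is at least three. So at most $|Z|$ edges of $H'$ meet $Z$. This excludes $Z=W$. It also excludes $\emptyset\ne Z\ne W$: some edge then leaves $Z$, and counting degrees shows that at least $(2|Z|+1)/2$ edges meet $Z$.

Thus all vertices of $W$ are full, and $U$ contributes nothing on any edge of $H'$. By connectivity, all the sets $B_w\cap U$ with $w\in W$ are equal, which proves (1). □

## 4. Fixed-parameter tractability: warm-up

We first take both $s$ and $k$ as parameters. In the proof of Theorem 8, the set $U$ is available in every scenario, yet no solution contains a base of $U$ in all its bases. We show that this cannot happen on a pseudoforest.

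**Lemma 9.** *Let $H$ be a pseudoforest, and let $f\in\bigcap_vE_v$ be a non-loop. If a solution exists, then some solution has $f\in B_v$ for all $v$.*

**Proof.** Take a solution. Let $C_v$ be the unique minimal subset of $B_v$ that spans $f$; in particular, $C_v=\{f\}$ if $f\in B_v$. This set is non-empty, and $B_v-g+f$ is a base for every $g\in C_v$. By uniqueness,
$$C_u\ne C_v\quad\Longrightarrow\quad C_v\setminus B_u\ne\emptyset. \tag{2}$$

Contract all edges $uv$ of $H$ with $C_u=C_v$, and discard loops. The vertices of the resulting multigraph are classes of vertices of $H$, and $C_v$ is constant on each class. Each component has at most one cycle. Hence every remaining edge can be assigned to one of its two end classes so that no class receives two edges.

If the class of $v$ receives the edge $uv$, choose an element of $C_v\setminus B_u$, which exists by (2). If a class receives no edge, choose any element of its set $C_v$. Let $g_v$ be the element chosen for the class of $v$, and let $B'_v=B_v-g_v+f$.

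Every edge $uv$ of $H$ satisfies $g_u=g_v$, $g_u\notin B_v$ or $g_v\notin B_u$. So $B_u\cap B_v$ loses at most one element. If it did not contain $f$, it gains $f$. If it did, both bases are unchanged. Hence $|B'_u\cap B'_v|\ge|B_u\cap B_v|$. □

Solutions containing $f$ in every base correspond to solutions in $\mathbf M/f$ with the sets $E_v-f$ and the same $k$. By contracting such elements and deleting loops, we may therefore assume for pseudoforests that
$$\bigcap_{v\in V}E_v=\emptyset. \tag{3}$$

**Theorem 10.** *If $H$ is a pseudoforest, then $\mathrm{RRB}(H)$ can be solved in $s^{O(s^4k^2)}\mathrm{poly}(n)$ time with an independence oracle.*

**Proof.** We may assume that $H$ is connected, $s\ge2$, and (3) holds. Direct a spanning tree of $H$ away from a root. In a solution, each element of the root's base is missing from some other base, so it lies in $B_u\setminus B_v$ for some arc $(u,v)$. Hence we may answer "no" unless $r\le k(s-1)$.

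We now mark a few elements, following Huang and Ward [8]. For every non-empty $X\subseteq V$, run the following recursion on tuples $(J_v)_{v\in X}$, starting with empty sets. Look for an element $e\in\bigcap_{v\in X}E_v$ that is outside $\mathrm{cl}(J_v)$ for every $v\in X$. If there is none, stop. Otherwise, mark one such $e$, and recurse on the $|X|$ tuples obtained by adding $e$ to one $J_v$. Each $J_v$ stays independent, so the depth is at most $sr$. In total, at most $2^s(s+1)^{sr}$ elements are marked.

Suppose that a solution uses an unmarked element $e^*$, and let $X=\{v\mid e^*\in B_v\}$. We descend the recursion for $X$ while maintaining $J_v\subseteq\mathrm{cl}(B_v-e^*)$ for all $v\in X$. At such a tuple, $e^*$ is a candidate, so some $e$ is marked. If $e\in\mathrm{cl}(B_v-e^*)$ for some $v\in X$, move to the tuple that adds $e$ to $J_v$.

Since the depth is finite, we reach a marked $e$ such that $B_v-e^*+e$ is a base for every $v\in X$. Making all these replacements decreases no $|B_u\cap B_v|$. By repetition, some solution uses only marked elements. We find it by trying at most $(2^s(s+1)^{sr})^{sr}=s^{O(s^4k^2)}$ possibilities. □

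## 5. Fixed-parameter tractability: main result

We now let $k$ be arbitrary. By Theorem 6, only stars and $P_4$ remain. For stars we use the following result. It is stated in [9] for spanning sets $R_i$, but its proof does not use that assumption.

**Lemma 11** (Ito et al. [9, Theorem 10]). *Given a matroid of rank $r$ and sets $R_1,\dots,R_s$, one can find a base $B$ with $|B\cap R_i|\ge r-k$ for all $i$, or decide that none exists, in $2^{O(s2^s)}\mathrm{poly}(n)$ time.* □

Let $H$ be the path with vertices $1',1,2,2'$ in this order. Assume (3) and $t:=r-k>0$. Define
$$U=E_1\cap E_2,\qquad R_i=E_i\cap E_{i'},\qquad U_i=U\cap R_i\qquad(i=1,2).$$
By (3), the sets $U_1$ and $U_2$ are disjoint. Let $U_0=U\setminus(U_1\cup U_2)$.

For an independent set $I\subseteq U$, the maximum of $|B\cap R_i|$ over bases $B$ with $I\subseteq B\subseteq E_i$ is $\mathrm{rk}(I\cup R_i)-|I\setminus R_i|$. Indeed, $(B\cap R_i)\cup(I\setminus R_i)$ is independent, and equality is attained by extending $I$ first within $I\cup R_i$. For any $I\subseteq U$, put
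$$\nu_i(I)=|I\setminus R_i|-\mathrm{rk}(I\cup R_i)+\mathrm{rk}(R_i),\qquad d_i=\mathrm{rk}(R_i)-t.$$
By Lemma 1, solving the instance amounts to finding an independent set $I\subseteq U$, to be shared by $B_1$ and $B_2$, such that
$$|I|=t,\qquad \nu_1(I)\le d_1,\qquad \nu_2(I)\le d_2. \tag{4}$$

The number $\nu_i(I)$ is the nullity of $I\setminus R_i$ in $\mathbf M/R_i$. Thus we answer "no" if some $d_i$ is negative. Otherwise, the sets with $\nu_i(I)\le d_i$ are the independent sets of a matroid: the union of the matroid with nullity function $\nu_i$ and the uniform matroid allowing $d_i$ elements.

So $I$ has to be independent in three matroids. The key step is that independence in $\mathbf M$ can be replaced by just four of its rank inequalities:
$$|I\cap Z|\le\mathrm{rk}(Z)\qquad(Z\in\{U_1,\ U_2,\ U_1\cup U_2,\ U\}). \tag{5}$$

**Lemma 12.** *From any $I\subseteq U$ satisfying (4) and (5), an independent subset of $U$ satisfying (4) can be computed in polynomial time.*

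**Proof.** Suppose that $e$ lies in a circuit of $\mathbf M$ contained in $I$, and let $f\in U\setminus I$. Call the exchange of $e$ for $f$ *safe* if $e\in U_0$, or if $e$ and $f$ lie in the same $U_j$.

A safe exchange preserves (4). If $e\notin R_i$, removing $e$ lowers $\nu_i$ by one, because $e\in\mathrm{cl}(I-e)$. Adding $f$ then raises $\nu_i$ by at most one. If $e\in R_i$, then also $f\in R_i$, and $\nu_i$ is unchanged. We perform safe exchanges in three phases.

1. While $I\cap U_j$ is dependent for some $j\in\{1,2\}$, choose $e$ in a circuit of $I\cap U_j$. By (5), there is $f\in U_j\setminus\mathrm{cl}(I\cap U_j)$. Exchange $e$ for $f$.
2. While $I'=I\setminus U_0$ is dependent, choose $f\in(U_1\cup U_2)\setminus\mathrm{cl}(I')$, which exists by (5). Say $f\in U_j$. Since $I\cap U_1$ and $I\cap U_2$ are independent, a circuit of $I'$ meets both. Exchange an element of this circuit in $U_j$ for $f$. Both sets remain independent.
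3. While $I$ is dependent, choose $f\in U\setminus\mathrm{cl}(I)$, which exists since $t\le\mathrm{rk}(U)$. Since $I\setminus U_0$ is independent, a circuit of $I$ contains some $e\in U_0$. Exchange $e$ for $f$. The set $I\setminus U_0$ remains independent.

The first two phases preserve all the numbers $|I\cap U_j|$, and hence (5). Each exchange raises the rank of the dependent set under consideration, so there are $O(n)$ exchanges. □

It remains to solve (4) and (5). We couple two bases through a direct sum with a dual matroid, in the spirit of [12].

**Lemma 13.** *In polynomial time, one can find a set $I\subseteq U$ satisfying (4) and (5), or decide that none exists.*

**Proof.** Condition (5) depends only on the numbers $\alpha_j=|I\cap U_j|$. Try all triples $(\alpha_0,\alpha_1,\alpha_2)$ of non-negative integers that have sum $t$ and obey it.

For $i=1,2$, let $\mathbf N_i$ be the matroid on $U\setminus U_i$ in which $J$ is independent if $\nu_i(J)\le d_i$ and $|J|\le t-\alpha_i$. Discard the triple if some $\mathbf N_i$ has rank less than $t-\alpha_i$. Since $\nu_i(I)=\nu_i(I\setminus U_i)$, the desired sets are exactly the unions $J_1\cup J_2$, where $J_i$ is a base of $\mathbf N_i$ and
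$$J_1\cap U_0=J_2\cap U_0,\qquad |J_1\cap U_2|=\alpha_2,\qquad |J_2\cap U_1|=\alpha_1. \tag{6}$$

Take the direct sum of $\mathbf N_1$ and the dual of $\mathbf N_2$, using two copies of $U_0$. Its bases consist of a base $J_1$ and the complement of a base $J_2$. Condition (6) says that this set contains exactly one copy of each element of $U_0$, exactly $\alpha_2$ elements of $U_2$, and exactly $|U_1|-\alpha_1$ elements of $U_1$. These conditions describe the bases of a partition matroid. Thus one matroid intersection computation suffices for each triple. □

**Theorem 14.** *If every component of $H$ is a star or $P_4$, then $\mathrm{RRB}(H)$ can be solved in $2^{O(s2^s)}\mathrm{poly}(n)$ time with an independence oracle.*

**Proof.** For a star with center $c$, apply Lemma 11 to the restriction of $\mathbf M$ to $E_c$ and the sets $E_c\cap E_v$. Lemma 1 then supplies the bases of the leaves. For $P_4$, every independent set satisfies (5), so Lemmas 13 and 12 find an independent set satisfying (4) whenever one exists. □

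## 6. Linear matroids

The triangle and the double stars other than $P_4$ are oracle-hard, but they become tractable when a representation is given.

Let $(b_j,c_j)$ be pairs of vectors in $\mathbb K^d$, where $\mathbb K$ is a field and $d$ is even. Give each pair a non-negative integer weight $w_j$. A *parity base* is a set of $d/2$ pairs whose $d$ vectors form a basis.

**Lemma 15** (Lovász [14]; see also Camerini, Galbiati and Maffioli [2]). *For indeterminates $x_j$ and $y$,*
$$\operatorname{Pf}\Bigl(\sum_jx_jy^{w_j}(b_jc_j^{\top}-c_jb_j^{\top})\Bigr)=\sum_{P}\delta_P\,y^{w(P)}\prod_{j\in P}x_j,$$
*where $P$ ranges over the parity bases and $\delta_P\ne0$ is the determinant of the vectors of $P$, listed pair by pair.* □

Substitute random values for the $x_j$ and interpolate in $y$. By the Schwartz–Zippel lemma, this finds the weights of all parity bases with high probability. A parity base of a given weight is then found by deleting unnecessary pairs one at a time. Over the rationals or a finite field, extended if necessary, the running time is polynomial in the input size and the largest weight.

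**Theorem 16.** *Let $H$ be a fixed graph whose components are stars, double stars or triangles. Then $\mathrm{RRB}(H)$ can be solved in randomized polynomial time for matroids given by a matrix over the rationals or a finite field.*

**Proof.** By Theorem 14, we may assume that $H$ is a double star or a triangle. Let $W$ be its set of non-leaves. For a triangle, we first enforce (3), which preserves the availability of a representation. In both cases, no element lies in three of the sets $E_v$ with $v\in W$.

Represent $\mathbf M$ in $\mathbb K^r$. For each $c\in\{0,\dots,3r\}$ such that $|W|r+c$ is even, consider the space $\bigl(\bigoplus_{v\in W}\mathbb K^r\bigr)\oplus\mathbb K^c$. Let $e^v$ be the column of $e$ placed in block $v$. We create two kinds of pairs.

- For each edge $uv$ inside $W$ and each $e\in E_u\cap E_v$, create the *shared pair* $(e^u,e^v)$.
- For each $v\in W$ and each $e\in E_v$, create the pair $(e^v,h_{e,v})$. The vectors $h_{e,v}$ are Vandermonde vectors in the last block, chosen so that any $c$ of them are linearly independent.

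A parity base determines bases $B_v=\{e\mid e^v\text{ is used}\}$ for $v\in W$. We associate a count with each edge of $H$. For an edge $uv$ inside $W$, count its chosen shared pairs; this number is at most $|B_u\cap B_v|$. For an edge from $v$ to a leaf $\ell$, count the chosen pairs containing some $e^v$ with $e\in E_\ell$; this number is $|B_v\cap E_\ell|$. If all counts are at least $r-k$, Lemma 1 gives a solution.

Conversely, take a solution. Each element lies in at most two of the bases $B_v$ with $v\in W$. Choose its shared pair if it lies in two, and its pair of the second kind if it lies in one. Let $c$ be the number of chosen pairs of the second kind. We obtain a parity base in which every count is at least $r-k$.

There are at most $s$ counts. Each is a sum of contributions of individual pairs and is at most $r$. We can therefore encode them as the digits of one weight in base $r+1$. The weights are less than $(r+1)^s$, which is polynomial for fixed $H$. Applying Lemma 15 for every $c$ completes the proof. □

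## 7. Conclusion

For general matroids, the two tractability theorems of [9] have different ranges. The theorem for $s$ and $k$ extends exactly to pseudoforests. The theorem for $s$ alone extends to exactly one more connected graph, the four-vertex path.

Two questions remain open. First, the lower bound of Theorem 8 relies on the oracle model. We do not know whether the problem is FPT with respect to $s$ and $k$ for all graphs $H$ when the matroid is graphic. Second, one may ask for a similar classification when the total number of exchanges over all edges of $H$ is minimized.
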